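# A doubly exponential lower bound, under ETH, for estimating the stability radius of vector 0-1 programming problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability radius of a vector 0-1 programming problem is the threshold at which changes of the objectives and the linear constraints can create a new Pareto optimum or destroy feasibility. Emelichev and Podkopaev bound it from both sides by expressions that enumerate pairs of 0-1 vectors. We study how far such bounds can be improved when the number of constraints is unrestricted.

Let $n$ be the number of variables and $\Lambda$ the input length. For two or more objectives and any fixed $\varepsilon>0$, the radius cannot be estimated within a factor $(2-\varepsilon)n$ in time $2^{O(n)}\Lambda^{O(1)}$, unless P = NP. Under the Exponential Time Hypothesis (ETH), even time $2^{2^{o(n)}}\Lambda^{O(1)}$ does not suffice. For one objective the same holds for every constant factor. We give algorithms showing that both thresholds are sharp for the latter running time. The lower bounds for two or more objectives extend to absolute value and quadratic objective functions.

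*Keywords:* 0-1 programming, vector optimization, stability radius, inapproximability.

## 0 Introduction

The data of a discrete optimization model are seldom exact, so one wants to know how large an error they can carry before the computed solutions become misleading. A stability radius answers this question with a single number. Early results on such radii are surveyed by Sotskov, Leontiev and Gordeev [18].

Most of the literature perturbs only the objective functions. Chakravarti and Wagelmans [3] calculate the radius of an optimal solution of a scalar problem in polynomial time whenever the problem itself is polynomially solvable. Hardness results for difficult underlying problems are given in [2, 19]. Vector problems are treated in [5, 6, 17], and random costs in [8].

Less is known when the constraints are perturbed too. Leontiev and Mamutov [14] studied the scalar problem with a unique optimum. Emelichev and Podkopaev [7], continuing their work with Krichko [4], give exact formulae for the radius of a single Pareto optimum and for the quasi-stability radius. For the stability radius of the problem they give formulae when the Pareto set is one point or the whole cube. In general they have only a lower and an upper bound [7, Theorem 2]. To our knowledge, no sharper bounds have been published.

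All these expressions can be evaluated in time $4^n\Lambda^{O(1)}$, where $n$ is the number of variables and $\Lambda$ is the input length. The hardness of 0-1 programming is no obstacle to an exact formula of this kind, since the formula may enumerate the whole cube.

We show that, unless P = NP, no such formula exists, and none comes close. The table lists factors within which the radius of a linear problem with $k$ objectives can or cannot be estimated. Running times omit the factor $\Lambda^{O(1)}$.

| | Impossible in time $2^{O(n)}$ unless P = NP, and in time $2^{2^{o(n)}}$ under ETH | Possible in time $2^{2^{o(n)}}$ |
|---|---|---|
| $k\ge2$ | $(2-\varepsilon)n$, for any fixed $\varepsilon>0$ | $2n+1-\theta$, for any $0\le\theta=o(n)$ |
| $k=1$ | any constant | $n/\theta$, for any $1\le\theta=o(n)$ |

The factor $2n+1$ is achieved by enumerating pairs. So, under ETH, improving it by any fixed percentage for $k\ge2$ raises the running time from exponential to doubly exponential. The hard instances for this statement have exponentially many constraints. With polynomially many constraints we exclude time $2^{n^\eta}$ for every fixed $\eta$, the degree of the polynomial depending on $\eta$.

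The difficulty is that several constraints can share the work of cutting off the vectors that dominate a given one. This resembles polyhedral separability, which Megiddo [15] proved NP-hard. Here we need 0-1 points in logarithmic dimension and a gap that grows with the dimension. Doubly exponential lower bounds for other, exact, problems of integer programming appear in [12, 13].

Sub-sections 0.1 and 0.2 fix the notation. Section 1 contains the lemmas and the main construction. The theorems for linear objectives are proved in Section 2, and those for nonlinear objectives in Section 3. Section 4 discusses the consequences. Longer proofs are placed in two appendices.

### 0.1 The problem and its perturbations

Put $\mathbf E=\{0,1\}$ and $N_d=\{1,\dots,d\}$, and let $\mathbf 1$ be the all-ones vector. As in [7], $\|\cdot\|$ is the largest absolute value of an entry and $\|\cdot\|_*$ is the sum of the absolute values. The Euclidean norm is $\|\cdot\|_2$. We consider the problem

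$$Cx\to\max,\qquad Ax\le b,\qquad x\in\mathbf E^n,\tag{1}$$

where $C\in\mathbf R^{k\times n}$, $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$, and the feasible set $X$ is nonempty. A vector $x$ *dominates* $x'$ if $Cx\ge Cx'$ and $Cx\ne Cx'$. The Pareto set $P$ consists of the feasible vectors that no feasible vector dominates.

A *perturbation* replaces $(A,b,C)$ by $(A+A',b+b',C+C')$. Its *size* is $\max\{\|A'\|,\|b'\|,\|C'\|\}$.

### 0.2 The stability radius and its estimates

**Definition 1** ([7]) *A perturbation is destabilizing if the perturbed problem is infeasible or has a Pareto optimum outside $P$. The stability radius $\rho=\rho_1^k(A,b,C)$ is the infimum of the sizes of destabilizing perturbations.*

**Definition 2** *A number $\psi$ is a $g$-estimate of the radius if $\psi\le\rho\le g\psi$.*

In algorithmic statements the data are rational. ETH [11] asserts that, for some $\delta_0>0$, 3-SAT with $S$ variables cannot be solved in time $O(2^{\delta_0S})$. A minimum over the empty set is $+\infty$.

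## 1 Supplementary statements

Sub-section 1.1 prepares the algorithms. Sub-sections 1.2 and 1.3 prepare the lower bounds.

Let $s_i(x)=b_i-A_ix$ be the *slack* of constraint $i$. Perturbing this constraint adds an affine function to $s_i$, and the size is the largest absolute value of a coefficient of that function, including its constant term. Note that $\|x-x'\|_*$ is affine in $x\in\mathbf E^n$, with coefficients $\pm1$ and constant term $\|x'\|_*$.

### 1.1 Making a given vector Pareto optimal

Following [7], put

$$\alpha(x)=\min_{i\in N_m}\frac{s_i(x)}{\|x\|_*+1},\qquad \beta(x,x')=\min_{i\in N_k}\frac{C_i(x-x')}{\|x-x'\|_*}\quad(x\ne x').$$

We use two elementary facts that underlie the lemmas of [7].

**(F1)** A perturbation of size less than $\alpha(x)$ leaves $x$ feasible. Subtracting $r(\|x\|_*+1)$ from all slacks makes every $x$ with $\alpha(x)<r$ infeasible.

**(F2)** If $\|C'\|<\beta(x,x')$, then $x$ dominates $x'$ after the perturbation. The matrix $C'$ with all rows equal to $r(2x'-\mathbf 1)^T$, which we call the *shift of size $r$ towards $x'$*, lowers each $C_i(x-x')$ by $r\|x-x'\|_*$. After this shift, every $x$ with $\beta(x,x')<r$ is strictly worse than $x'$ in some objective.

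For $W\subseteq\mathbf E^n\setminus\{x'\}$, let $\rho(x',W)$ be the infimum of the sizes of perturbations after which $x'$ is feasible and no feasible vector of $W$ dominates it. For an integer $0\le\theta\le n$ put

$$W_\theta(x')=\{x\in\mathbf E^n:\ 0<\|x-x'\|_*\le\theta\}.$$

By (F1) and Definition 1,

$$\rho=\min\Big\{\max_{x\in\mathbf E^n}\alpha(x),\ \min_{x'\notin P}\rho(x',W_n(x'))\Big\}.\tag{2}$$

**Lemma 1** *The number $\rho(x',W)$ can be calculated in time $3^{|W|}(|W|+\Lambda)^{O(1)}$.*

The next lemma treats the vectors near $x'$ jointly and the remaining vectors one at a time. Put

$$\tau(x,x')=\min_{i\in N_m}\max\left\{\frac{s_i(x)}{\|x\|_*+1},\ \frac{s_i(x)-s_i(x')}{\|x-x'\|_*}\right\},$$

$$\psi_\theta(x')=\max\Big\{\rho(x',W_\theta(x')),\ \max_{x\ne x'}\min\{\beta(x,x'),\tau(x,x')\}\Big\}.$$

**Lemma 2** $\ \psi_\theta(x')\le\rho(x',W_n(x'))\le(2n+1-\theta)\,\psi_\theta(x')$.

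Lemmas 1 and 2 are proved in Appendix 1.

### 1.2 An encoding of integers by 0-1 vectors

We need to store an integer vector $a$ in a short 0-1 vector $y$ so that constraints with large coefficients can read it. At the same time, small perturbations must gain almost nothing from the stored digits: they should see $y$ as no worse than the centre of the cube. Binary notation fails, because a perturbation can exploit a single digit. The following encoding works.

**Lemma 3** *Let $q,L\in\mathbf N$, $c=2q+1$, $K=8000q^2c$ and $t=4cK(L+1)$. There is an explicit integer $c\times t$ matrix $H$, with $\|H\|\le2^L$ and $H\mathbf 1=0$, that has the following property.*

*For every finite family of vectors $w^v\in\mathbf R^t$, $v\in U$, there is a set $I\subseteq U$ with $|I|\ge|U|/64$ such that, whenever $J\subseteq I$, $|J|\le q$, $a\in\mathbf Z^c$ and $\|a\|\le2^L$, some $y\in\mathbf E^t$ satisfies $Hy=a$ and*

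$$\langle w^v,y\rangle\le\tfrac12\langle w^v,\mathbf 1\rangle+2^{-L}\|a\|_*\|w^v\|\qquad\text{for all }v\in J.\tag{3}$$

The proof is in Appendix 2. It is essential that $I$ is chosen before $J$ and $a$. Taking $J=\emptyset$ shows that every integer vector $a$ with $\|a\|\le2^L$ equals $Hy$ for some $y\in\mathbf E^t$.

### 1.3 A system of constraints associated with a hypergraph

A hypergraph is *rainbow $d$-colourable* if its vertices can be coloured with $d$ colours so that every edge contains all the colours. We use the main theorem of Guruswami and Lee in the following form.

**Proposition 1** ([10]) *Fix $d\ge2$ and $\varepsilon_0>0$. There is a polynomial reduction from 3-SAT to $2d$-uniform hypergraphs with these properties. A satisfiable formula gives a rainbow $d$-colourable hypergraph. An unsatisfiable formula gives a hypergraph in which every set containing at least a fraction $\varepsilon_0$ of the vertices contains an edge.*

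Fix $d\ge2$ and put $q=2d$. Let $\mathcal H$ be a $q$-uniform hypergraph on $N_p$ with at least one edge. Let $\kappa\in\mathbf N$ be a padding parameter; the main case is $\kappa=1$. With $t=t(L)$ as in Lemma 3, put

$$T=\kappa t,\qquad n=dT+1,\qquad B=2(d-1)T,\qquad M=5n^3,$$

where $L$ is the least positive integer such that

$$2^L\ge4d\kappa n(p+1)^{2q}.\tag{4}$$

The right-hand side is linear in $L$, so $L$ and $t$ are $O(\log(p\kappa))$. Note that $n-1\le B<2n$.

**Labels of edges.** To an edge $e$ assign the vector $a(e)=(a_0,\dots,a_{2q})$ defined by

$$\prod_{u\in e}(\xi-u)^2=\sum_{\nu=0}^{2q}a_\nu\xi^\nu .$$

This device is familiar from the theory of cyclic polytopes [9]. We have $a_{2q}=1$ and $\|a(e)\|_*\le(p+1)^{2q}\le 2^L$.

**Feasible vectors.** Divide the first $n-1$ coordinates into $d$ *blocks* of length $T$, and each block into $\kappa$ *segments* of length $t$. For $j\in N_d$ and $y\in\mathbf E^t$, let $x(j,y)$ have $y$ in every segment of block $j$, ones in the other blocks, and last coordinate $0$. Put

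$$x^*=(1,\dots,1,0)^T,\qquad x^0=(0,\dots,0,1)^T,$$

$$Y=\{x(j,y):\ j\in N_d,\ Hy=a(e)\text{ for some edge }e\},\qquad F=Y\cup\{x^*,x^0\}.$$

By Lemma 3, $Y\ne\emptyset$. Since $H\mathbf 1=0$, every $y$ with $Hy=a(e)$ has a zero coordinate. In particular $x^*\notin Y$.

Let $x^{(j)}$ be the first segment of block $j$ of $x$, and define the linear map

$$\Phi(x)=(\Phi_0(x),\dots,\Phi_{2q}(x))=\sum_{j\in N_d}Hx^{(j)}.$$

Then $\Phi(x^*)=\Phi(x^0)=0$ and $\Phi(x(j,y))=Hy$.

**Constraints.** For every vertex $v\in N_p$ impose

$$\sum_{l<n}x_l-M\Big(x_n+\sum_{\nu=0}^{2q}v^\nu\Phi_\nu(x)\Big)\le B.\tag{5}$$

The bracket equals $0$ at $x^*$ and $1$ at $x^0$. At $x(j,y)$ with $Hy=a(e)$ it equals $\prod_{u\in e}(v-u)^2$, which is $0$ for $v\in e$ and at least $1$ otherwise.

The vectors outside $F$ are removed by scaled canonical cuts [1]. Consider each 0-1 word $(u_1,\dots,u_l)$, $1\le l\le n$, that is not a prefix of a vector of $F$ although $(u_1,\dots,u_{l-1})$ is. For each such word impose the constraint

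$$2M\sum_{i\le l}|x_i-u_i|\ge M,\tag{6}$$

which is linear on $\mathbf E^n$. There are at most $n|F|$ such words, and $|F|\le d2^t+2$. Hence, for fixed $d$, the number $m$ of constraints, the absolute values of their integer coefficients and the construction time are all $(p\kappa)^{O(1)}$. Moreover,

$$m\ge p,\qquad \kappa\le n=O(\kappa\log(p\kappa)).\tag{7}$$

**Lemma 4** *The system (5)–(6) has the following properties.*

*(a) Its feasible set is $F$. After any perturbation of size less than $2n$, the feasible set contains $x^0$ and is contained in $F$.*

*(b) If $\mathcal H$ is rainbow $d$-colourable, then for every $0<\delta\le1/T$ some perturbation of size $1+\delta$ has feasible set $\{x^*,x^0\}$.*

*(c) If every set of at least $p/(64d)$ vertices contains an edge, then every perturbation of size at most $B-1$ that leaves $x^*$ feasible also leaves a vector of $Y$ feasible.*

**Proof.** (a) Every constraint (6) has slack at least $M$ on $F$. Every vector outside $F$ has slack $-M$ in one of them. Since $B\ge n-1$, the constraints (5) hold on $F$, with slack at least $M$ wherever the bracket is nonzero. A perturbation of size less than $2n$ changes a slack by less than $2n(n+1)\le M$. This proves (a).

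It also shows that such a perturbation can cut off a vector $x(j,y)$ with $Hy=a(e)$ only by a constraint (5) with $v\in e$.

(b) Fix a rainbow colouring. If $v$ has colour $j$, change the coefficients of the first sum in (5) to $-\delta$ on block $j$ and to $2$ on the other blocks. Change the right-hand side to $B-\delta T$. The size of this perturbation is $1+\delta$, and $x^*$ satisfies every new constraint (5) with equality.

Consider $x(j,y)$ with $Hy=a(e)$. The edge $e$ has a vertex $v$ of colour $j$. In the constraint of $v$, the left-hand side at $x(j,y)$ exceeds the right-hand side by $\delta$ times the number of zeros in block $j$, which is positive. So all of $Y$ is cut off, and (a) completes the proof.

(c) For $v\in N_p$, let $\omega^v\in\mathbf R^{n-1}$ be $\mathbf 1$ plus the perturbation of the first $n-1$ coefficients of (5). Let $B_v$ be the perturbed right-hand side. Then $\|\omega^v\|\le 2n$ and $B_v\ge1$. Since $x^*$ is feasible,

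$$\Sigma_v:=\langle\omega^v,\mathbf 1\rangle\le B_v .$$

For each $v$ choose a block on which the entries of $\omega^v$ sum to at least $\Sigma_v/d$. Some block $j$ is chosen by a set $U$ of at least $p/d$ vertices. For $v\in U$, let $w^v\in\mathbf R^t$ be the sum of the $\kappa$ segments of $\omega^v$ in block $j$. Then

$$\langle w^v,\mathbf 1\rangle\ge\Sigma_v/d,\qquad\|w^v\|\le2\kappa n .$$

Lemma 3 gives a set $I$ of at least $p/(64d)$ vertices, and by assumption $I$ contains an edge $e$. Take the vector $y$ supplied by the lemma for $J=e$ and $a=a(e)$. By (4), the last term of (3) is at most $1/(2d)$. So for each $v\in e$ the perturbed left-hand side of (5) at $x(j,y)$ is

$$\Sigma_v-\langle w^v,\mathbf 1\rangle+\langle w^v,y\rangle\ \le\ \Sigma_v-\tfrac12\langle w^v,\mathbf 1\rangle+\frac1{2d}\ \le\ \Big(1-\frac1{2d}\Big)\Sigma_v+\frac1{2d}\ \le\ B_v .$$

As noted in (a), no other constraint can cut off $x(j,y)$. Hence this vector of $Y$ is feasible. $\square$

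## 2 Estimating the stability radius of the linear problem

### 2.1 Lower bounds

In this sub-section $\mathcal H$ is obtained from a 3-SAT formula by Proposition 1 with $\varepsilon_0=1/(64d)$, and the constraints are (5)–(6).

**Theorem 1** *Fix $k\ge2$ and $0<\varepsilon<1$. It is NP-hard to distinguish $k$-objective problems (1) with $\rho\le1$ from those with $\rho>(2-\varepsilon)n$. This holds even when $n=O(\log m)$ and the data are integers of absolute value $m^{O(1)}$.*

**Proof.** Take $d\ge3/\varepsilon$ and the objectives

$$C_1x=M\big(\Phi_{2q}(x)+2x_n\big)-x_1,\qquad C_2x=M\Phi_{2q}(x)+x_1 .\tag{8}$$

If $k>2$, repeat the second objective. The pair $(C_1x,C_2x)$ equals $(-1,1)$ at $x^*$ and $(2M,0)$ at $x^0$. On $Y$ it equals $(M,M)$ or $(M-1,M+1)$. Thus $P=Y\cup\{x^0\}$, and $x^0$ does not dominate $x^*$.

If the formula is satisfiable, the perturbations of Lemma 4(b) make $x^*$ Pareto optimal. Hence $\rho\le1$.

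Suppose the formula is unsatisfiable, and consider a perturbation of size at most $B-1$. By Lemma 4(a), the problem remains feasible and the only possible new Pareto optimum is $x^*$. If $x^*$ is feasible, then so is some $x\in Y$, by Lemma 4(c). Before the perturbation, $x$ exceeds $x^*$ by at least $M-1$ in every objective. Each difference changes by less than $2n^2$, so $x$ still dominates $x^*$. Therefore the perturbation is not destabilizing. Using $n/d>T\ge3$, we get

$$\rho\ge B-1=2\Big(1-\frac1d\Big)(n-1)-1>\Big(2-\frac3d\Big)n\ge(2-\varepsilon)n .$$

This argument is valid for every $\kappa$. For $\kappa=1$, the size bounds of Sub-section 1.3 give the stated restrictions. $\square$

**Theorem 2** *Fix $g\ge1$. It is NP-hard to distinguish single objective problems (1) with $\rho\le1$ from those with $\rho>g$, under the same restrictions as in Theorem 1.*

**Proof.** Take $d>g$ and $Cx=n(\Phi_{2q}(x)+x_n)$. The objective equals $0$ at $x^*$ and $n$ on $P=Y\cup\{x^0\}$.

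If the formula is satisfiable, apply Lemma 4(b) and add $(1,\dots,1,-1)$ to $C$. Both $x^*$ and $x^0$ then have value $n-1$, so $x^*$ is optimal. Hence $\rho\le1$.

Suppose the formula is unsatisfiable, and consider a perturbation of size at most $d$; note that $d\le B-1$. Each $x\in Y$ differs from $x^*$ in at most $T$ coordinates, so it remains better than $x^*$ by at least $n-dT=1$. By Lemma 4(a) and (c), the perturbation is not destabilizing. Hence $\rho\ge d>g$. Again the argument is valid for every $\kappa$, and $\kappa=1$ gives the restrictions. $\square$

**Corollary 1** *Fix $k$. If $k\ge2$, let $g=(2-\varepsilon)n$ with fixed $0<\varepsilon<1$. If $k=1$, let $g\ge1$ be a constant.*

*(a) Unless P = NP, no algorithm finds a $g$-estimate of $\rho$ in time $2^{O(n)}\Lambda^{O(1)}$.*

*(b) Under ETH, there is $\delta>0$ such that no algorithm finds a $g$-estimate in time $2^{2^{\delta n}}\Lambda^{O(1)}$.*

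*(c) Under ETH, for every $\eta\ge1$ there is $\eta'$ such that no algorithm finds a $g$-estimate in time $2^{n^\eta}\Lambda^{O(1)}$, even for problems with $m\le n^{\eta'}$ and integer data of absolute value at most $n^{\eta'}$.*

**Proof.** In the reductions above, a $g$-estimate is at most $1$ exactly when the formula is satisfiable. A formula with $S$ variables has $O(S^3)$ distinct clauses, so $p\le S^{O(1)}$.

For $\kappa=1$ we have $\Lambda\le S^{O(1)}$ and $n\le c_0\log_2S$ for a constant $c_0$. The algorithm in (a) would therefore solve 3-SAT in polynomial time. With $\delta=1/(2c_0)$, the algorithm in (b) would solve it in time $2^{\sqrt S}S^{O(1)}$.

For (c), take $\kappa=\lceil S^{1/(2\eta)}\rceil$. By (7), $S\le n^{2\eta}$, so $m$ and the data are polynomially bounded in $n$. Also $n^\eta=O(\sqrt S\log^\eta S)=o(S)$, so the algorithm would contradict ETH. $\square$

### 2.2 Sharpness of the lower bounds

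Put $V(\theta)=\sum_{j=1}^{\theta}\binom nj$, the cardinality of $W_\theta(x')$.

**Theorem 3** *(a) For any $k$, the radius $\rho$ can be calculated in time $2^{O(2^n)}\Lambda^{O(1)}$.*

*(b) For any $k$ and any integer $0\le\theta\le n$, a $(2n+1-\theta)$-estimate can be found in time $2^{O(n+V(\theta))}\Lambda^{O(1)}$.*

*(c) For $k=1$ and any integer $1\le\theta\le n$, an $(n/\theta)$-estimate can be found within the same time.*

**Proof.** Part (a) follows from (2) and Lemma 1. For (b), replace $\rho(x',W_n(x'))$ by $\psi_\theta(x')$ in (2), and apply Lemmas 1 and 2.

For (c), put $\Gamma(x')=\max_{x\in X}Cx-Cx'$ and $\alpha_P=\max_{x\in P}\alpha(x)$, and let

$$\psi=\min\Big\{\alpha_P,\ \min_{x'\notin P}\max\{\rho(x',W_\theta(x')),\ \Gamma(x')/n\}\Big\}.$$

Lemma 1 gives the running time.

To prove $\psi\le\rho$, take a destabilizing perturbation of size $r$. We may assume $r<\alpha_P$. Then some vector of $P$ stays feasible, so some $x'\notin P$ becomes optimal. This forces $\rho(x',W_\theta(x'))\le r$ and $\Gamma(x')\le rn$. Hence $\psi\le r$.

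Now we prove $\rho\le(n/\theta)\psi$. By (F1), for every $r>\alpha_P$ a perturbation of size $r$ cuts off all of $P$, so $\rho\le\alpha_P$.

Let $x'\notin P$, and let $r$ exceed both $\rho(x',W_\theta(x'))$ and $\Gamma(x')/n$. Take a perturbation of size less than $r$ as in the definition of $\rho(x',W_\theta(x'))$. Replace its objective part by the shift of size $nr/\theta$ towards $x'$. Every $x\in P$ that is still feasible satisfies $\beta(x,x')<nr/\theta$. For $x\in W_\theta(x')$ this follows from (F2), and for the other $x$ it follows from $\beta(x,x')=\Gamma(x')/\|x-x'\|_*$. So all these vectors are now strictly worse than the feasible vector $x'$, and the perturbation is destabilizing. Hence $\rho\le nr/\theta$. $\square$

If $\theta=o(n)$, then $V(\theta)=2^{o(n)}$. Thus Corollary 1(b) cannot be extended to factors $2n-o(n)$ for $k\ge2$, or to factors tending to infinity for $k=1$. By Theorem 3(a), its doubly exponential form is also best possible.

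**Remark 1** *We have $\rho(x',\emptyset)=\max\{0,-\alpha(x')\}$ by [7, Lemma 5]. So for $\theta=0$ the estimate in Theorem 3(b) is an explicit formula over pairs of vectors. We have not tried to optimize the additive constant in the factor $2n+1$.*

## 3 Problems with nonlinear objectives

Two further types of objective are treated in [7]: absolute values $|C_ix|$, and quadratic forms $\langle D_ix,x\rangle$ in which all $n^2$ entries of $D_i$ may be perturbed. Definitions 1 and 2 apply to them without change.

**Theorem 4** *For $k\ge2$, Theorem 1 and Corollary 1 hold for both of these types.*

**Proof.** For absolute values, use the rows (8). The only objective values on $F$ that change are those at $x^*$, which become $(1,1)$. For quadratic forms, let $D_i$ be the diagonal matrix with diagonal $C_i$, so that $\langle D_ix,x\rangle=C_ix$ on $\mathbf E^n$.

In both cases $P=Y\cup\{x^0\}$, and $x^0$ does not dominate $x^*$. Every $x\in Y$ exceeds $x^*$ by at least $M-2>4n^3$ in each objective. A perturbation of size less than $2n$ changes an objective value by less than $2n^3$. The proofs of Theorem 1 and Corollary 1 therefore apply. $\square$

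## 4 Discussion

Consider any expression made of a fixed number of nested minima and maxima over $\mathbf E^n$, $X$, $P$, their complements and the row indices, with terms computable in polynomial time. It can be evaluated in time $2^{O(n)}\Lambda^{O(1)}$. By Corollary 1(a), unless P = NP, no lower and upper bound of this form stay within a factor $(2-\varepsilon)n$ of each other on all bi-objective problems. By Remark 1, the constant $2$ is attained. Under the same assumption, the formula of [7, Theorem 4] for a unique optimum has no extension of this form to scalar problems with several optima, even up to a constant factor.

Section 4 of [7] proposes to turn formulae for stability radii into polynomial algorithms in the manner of [3]. For $\rho_1^k$, polynomial solvability of the underlying problem is not enough for this, unless P = NP. When $\kappa=1$, our instances allow the whole cube to be enumerated in polynomial time. The Pareto set, the radius of each Pareto optimum and the quasi-stability radius are then all easy to calculate, while $\rho_1^k$ is NP-hard to estimate.

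Our reduction needs many constraints, and the constant $\delta$ that it yields is very small. We leave open the complexity for a fixed number $m\ge2$ of constraints, and the best factor attainable for $k=1$ in time $2^{O(n)}\Lambda^{O(1)}$.

## Appendix 1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $Z\subseteq W$, let $\lambda_0(Z)$ be the maximum of $0$ and the numbers $\beta(x,x')$, $x\in Z$. For $i\in N_m$, let $\lambda_i(Z)$ be the least size of a perturbation of constraint $i$ after which its slack is nonnegative at $x'$ and nonpositive on $Z$. This is the value of a linear program, which is feasible because the slack can be made identically zero. Subtracting an arbitrarily small positive multiple of $\|x-x'\|_*$ then makes the slack negative on $Z$ without changing it at $x'$.

Each vector of $W$ must either fail to dominate $x'$ or violate a constraint, and the rows are perturbed independently. Together with (F2), this gives

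$$\rho(x',W)=\min\ \max_{0\le i\le m}\lambda_i(Z_i),$$

where the minimum is over all partitions of $W$ into possibly empty sets $Z_0,\dots,Z_m$. This minimum is $f_m(W)$ in the standard recurrence

$$f_0=\lambda_0,\qquad f_i(Z)=\min_{Z'\subseteq Z}\max\{f_{i-1}(Z\setminus Z'),\lambda_i(Z')\}.$$

Evaluating it takes $m2^{|W|}$ linear programs and $O(m3^{|W|})$ comparisons. $\square$

**Proof of Lemma 2.** Suppose that a perturbation of size at most $r$ gives a slack $\tilde s_i$ with $\tilde s_i(x)<0\le\tilde s_i(x')$. Then

$$s_i(x)<r(\|x\|_*+1)\quad\text{and}\quad s_i(x)-s_i(x')<r\|x-x'\|_* .\tag{9}$$

Hence, by (F2), if a perturbation of size $r$ makes $x'$ Pareto optimal, then every $x\ne x'$ has $\beta(x,x')\le r$ or $\tau(x,x')<r$. Also $\rho(x',W_\theta(x'))\le r$. This proves the left inequality.

For the right inequality, let $r>\psi_\theta(x')$. Take a perturbation of size less than $r$ as in the definition of $\rho(x',W_\theta(x'))$, and denote its slacks by $\tilde s_i$. Call $x\ne x'$ a *target* of constraint $i$ if either

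- $x\in W_\theta(x')$ and $\tilde s_i(x)<0$, or
- $x\notin W_\theta(x')$ and (9) holds.

All targets of constraint $i$ satisfy (9). Every $x\ne x'$ with $\beta(x,x')\ge r$ is a target of some constraint. After the shift of size $r$ towards $x'$, none of the other vectors dominates $x'$.

It remains to find, for each $i$, a perturbed slack $\hat s$ that is nonnegative at $x'$ and negative on the targets, using a perturbation of size at most $(2n+1-\theta)r$. Omit the index $i$ and put

$$\Delta=r(\|x'\|_*+1)-s(x').$$

Since $\tilde s(x')\ge0$, we have $\Delta\le2r(\|x'\|_*+1)$.

*Case 1: $\Delta\le0$.* Take $\hat s(x)=s(x)-r(\|x\|_*+1)$. Then $\hat s(x')=-\Delta\ge0$, the targets are cut off by (9), and the size is $r$.

*Case 2: $\Delta\ge\theta r$.* Take $\hat s(x)=s(x)-s(x')-r\|x-x'\|_*$. Then $\hat s(x')=0$, and the targets are cut off by (9). The added function has coefficients $\pm r$ and constant term $\Delta-r(2\|x'\|_*+1)$. This term lies between $-(2n+1-\theta)r$ and $r$.

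*Case 3: $0<\Delta<\theta r$.* Put $u(x)=\tilde s(x)-s(x)+r(\|x\|_*+1)$. All coefficients of this affine function, including its constant term, lie in $[0,2r]$, and $u(x')\ge\Delta$. Define

$$\bar u(x)=\frac{\Delta}{u(x')}\,u(x_1x'_1,\dots,x_nx'_n).$$

Its coefficients also lie in $[0,2r]$. Moreover $\bar u(x')=\Delta$, and $\bar u(x)\le\min\{u(x),\Delta\}$ on $\mathbf E^n$. Take

$$\hat s(x)=s(x)-r(\|x\|_*+1)+\bar u(x)-r\|x-x'\|_* .$$

Then $\hat s(x')=0$. Since $\hat s\le\tilde s$, the targets in $W_\theta(x')$ are cut off. For the other targets, (9) gives $\hat s(x)<\Delta-r\theta<0$. The size is at most $r+nr\le(2n+1-\theta)r$. $\square$

## Appendix 2. Proof of Lemma 3

We write $a$ in one of $K$ slots, chosen at random, and fill the other slots with random signs that $H$ does not see. With constant probability, this noise lowers a given linear form by more than the chosen slot is likely to raise it. The underlying idea, that one random part out of many has little influence on the sign of a linear form, also appears in Peres's theorem on noise stability [16].

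**Cells.** A *cell* is a group of $4(L+1)$ coordinates. Write a vector in a cell as $z=(z_1,z_2,z_3,z_4)$, where each part has coordinates $l=0,\dots,L$. Denote the unit vectors by $\mathbf e_{1l},\dots,\mathbf e_{4l}$. Put

$$\pi=(1,2,4,\dots,2^L),\qquad h(z)=\langle\pi,\ z_1-z_2+z_3-z_4\rangle .$$

Let $G_0$ consist of the vectors $\mathbf e_{1l}+\mathbf e_{2l}$ and $\mathbf e_{3l}+\mathbf e_{4l}$, $0\le l\le L$. Obtain $G_1$ from $G_0$ by replacing, for every even $l<L$, the three vectors

$$\mathbf e_{1l}+\mathbf e_{2l},\qquad\mathbf e_{3l}+\mathbf e_{4l},\qquad\mathbf e_{1,l+1}+\mathbf e_{2,l+1}$$

by the two vectors

$$\mathbf e_{1,l+1}-\mathbf e_{1l}+\mathbf e_{2l},\qquad\mathbf e_{2,l+1}+\mathbf e_{3l}-\mathbf e_{4l}.$$

Obtain $G_2$ from $G_0$ in the same way, using the odd $l<L$.

For each $\mu\in\{0,1,2\}$, the form $h$ vanishes on $G_\mu$, and the supports of the vectors of $G_\mu$ partition the cell. So every sum $\sum_{\gamma\in G_\mu}\pm\gamma$ is a $\pm1$ vector on which $h$ vanishes. For a vector $w$ in a cell put

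$$\sigma(w)^2=\sum_{\mu=0}^2\ \sum_{\gamma\in G_\mu}\langle w,\gamma\rangle^2 .$$

We write $\operatorname{Ex}$ for expectation.

**Lemma 5** *For every integer $a$ with $|a|\le2^L$ there is a random $\pm1$ vector $z$ in a cell such that $h(z)=2a$ and, for every $w$,*

$$\operatorname{Ex}\big|\langle w,z\rangle-2^{1-L}a\,w_{1L}\big|\le9\sigma(w).$$

**Proof.** For an integer $0\le u<2^{L+1}$, let $\zeta(u)$ be its vector of binary digits with each $0$ replaced by $-1$. Choose $u$ uniformly among the integers for which both $u$ and $u+a$ lie in this range. There are at least $2^L$ of them. Put

$$z=(\zeta(u+a),\zeta(u),\zeta(u),\zeta(u)).$$

Then $h(z)=\langle\pi,\zeta(u+a)-\zeta(u)\rangle=2a$.

Each of $\zeta(u)$ and $\zeta(u+a)$ takes any given value with probability at most $2^{-L}$, which is twice the uniform probability. So for either of them and any vector $f$,

$$\operatorname{Ex}|\langle f,\zeta\rangle|\le\big(\operatorname{Ex}\langle f,\zeta\rangle^2\big)^{1/2}\le\sqrt2\,\|f\|_2 .\tag{10}$$

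Now let $f=w_1-2^{-L}w_{1L}\pi$. Then $f_L=0$, and for $l<L$,

$$2f_l=f_{l+1}-\langle w,\mathbf e_{1,l+1}-\mathbf e_{1l}+\mathbf e_{2l}\rangle+\langle w,\mathbf e_{1l}+\mathbf e_{2l}\rangle .$$

The triangle inequality gives $2\|f\|_2\le\|f\|_2+2\sigma(w)$, so $\|f\|_2\le2\sigma(w)$. Also $\|w_1+w_2\|_2\le\sigma(w)$ and $\|w_3+w_4\|_2\le\sigma(w)$. Finally,

$$\langle w,z\rangle-2^{1-L}a\,w_{1L}=\langle f,\zeta(u+a)\rangle-\langle f,\zeta(u)\rangle+\langle w_1+w_2,\zeta(u)\rangle+\langle w_3+w_4,\zeta(u)\rangle .$$

By (10), the expected absolute value of this sum is at most $6\sqrt2\,\sigma(w)\le9\sigma(w)$. $\square$

**Proof of Lemma 3.** Divide the $t$ coordinates into $K$ *slots*, each consisting of $c$ cells numbered $0,\dots,2q$. Define component $\nu$ of $Hz$ as the sum of the values of $h$ on cell $\nu$ of all the slots. Then $\|H\|=2^L$ and $H\mathbf 1=0$. Let $\sigma_{v,i}^2$ be the sum of $\sigma(\cdot)^2$ over the cells of $w^v$ in slot $i$.

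*Step 1: choice of $I$.* Choose $i\in N_K$ and $\mu\in\{0,1,2\}$ uniformly and independently. Let $z'$ be zero in slot $i$ and equal to $\sum_{\gamma\in G_\mu}\pm\gamma$ in every cell of the other slots, where all signs are independent and uniform. Then $Hz'=0$. Call $v$ *good* if

$$\langle w^v,z'\rangle\le-18q\sqrt c\;\sigma_{v,i}.\tag{11}$$

Fix $v$. With probability $1/2$, the slot $i$ is among the $K/2$ slots with the smallest values $\sigma_{v,\cdot}$, ties being broken in a fixed way. In that case

$$\sum_{i'\ne i}\sigma_{v,i'}^2\ge\frac K2\,\sigma_{v,i}^2 .$$

The left-hand side is the sum, over the three values of $\mu$, of the variance of $R=\langle w^v,z'\rangle$ conditional on $i$ and $\mu$. So for at least one $\mu$ this variance $\varsigma^2$ is at least $K\sigma_{v,i}^2/6$.

Given $i$ and $\mu$, the variable $R$ is a weighted sum of independent signs. It is therefore symmetric, and $\operatorname{Ex}R^4\le3\varsigma^4$. The Paley–Zygmund inequality gives

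$$\Pr[R^2\ge\varsigma^2/4]\ge\frac{(3/4)^2}{3}=\frac3{16}.$$

By symmetry, $\Pr[R\le-\varsigma/2]\ge3/32$; this also holds if $\varsigma=0$. Since $\sqrt{K/24}>18q\sqrt c$, the event $R\le-\varsigma/2$ implies (11) for the above $i$ and $\mu$.

Thus $v$ is good with probability at least $\frac12\cdot\frac13\cdot\frac3{32}=\frac1{64}$. Fix $i$ and $z'$ for which the set $I$ of good elements satisfies $|I|\ge|U|/64$.

*Step 2: choice of $y$.* Let $J$ and $a$ be given. Let $z''$ be zero outside slot $i$, and let cell $\nu$ of slot $i$ hold the random vector of Lemma 5 for the integer $a_\nu$. Then $Hz''=2a$.

By Lemma 5 and the Cauchy–Schwarz inequality, for each $v$ there is a number $\chi_v$ such that

$$|\chi_v|\le2^{1-L}\|a\|_*\|w^v\|,\qquad\operatorname{Ex}\big|\langle w^v,z''\rangle-\chi_v\big|\le9\sqrt c\;\sigma_{v,i}.$$

By Markov's inequality, the bound

$$\langle w^v,z''\rangle\le\chi_v+18q\sqrt c\;\sigma_{v,i}\tag{12}$$

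fails with probability at most $1/(2q)$; if $\sigma_{v,i}=0$, it never fails. Since $|J|\le q$, some outcome $z''$ satisfies (12) for all $v\in J$.

Put $z=z'+z''$. This is a $\pm1$ vector with $Hz=2a$. Adding (11) and (12) gives $\langle w^v,z\rangle\le\chi_v$ for all $v\in J$. Hence $y=(\mathbf 1+z)/2$ belongs to $\mathbf E^t$ and satisfies $Hy=a$ and (3). $\square$
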